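# How Large Can the Initialization Be in Over-Parameterized Matrix Sensing: Tight and Nearly Dimension-Free Rates for Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent (GD) for recovering a rank-$r$ matrix $M^\star\in\mathbb R^{n\times n}$ with a model $FG^\top$ of rank $k>r$, under the restricted isometry property. Xiong, Ding and Du proved that the error of randomly initialized GD is $\exp(-\Omega(\eta\alpha^2t))$, where $\eta$ is the step size and $\alpha$ is the initialization scale. For $\|M^\star\|=1$ and condition number $\kappa$, their theorem needs $\alpha\le n^{-2}(k/n)^{\Omega(\kappa)}$ and $\eta=O(\alpha^4)$. Its bound on the number of iterations per digit of accuracy is therefore at least $n^{12}(n/k)^{\Omega(\kappa)}$.

We improve this theorem in three ways. First, the step size need only depend on $\alpha$ logarithmically. Second, we prove a matching lower bound, so the error is $\exp(-\Theta(\eta\alpha^2t))$ with high probability. Third, $\alpha$ may be as large as $1/\mathrm{poly}(k,\kappa,\log n)$; for $k\ge 2r$ this costs at most one logarithmic factor in the isometry constant. Consequently, unmodified GD converges exactly and needs only $\mathrm{poly}(k,\kappa,\log n)$ iterations per digit. The same proof gives an $\Omega(1/t^2)$ lower bound for symmetric matrix sensing, already at $k=r+1$.

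## 1 Introduction

Over-parameterization can change both whether gradient descent converges and how fast it does so. Matrix sensing is a model in which these effects can be measured precisely. One observes
$$y_i=\langle A_i,M^\star\rangle,\qquad i=1,\dots,m,$$
where $M^\star$ has rank $r$, and fits a factorized model of rank $k$ by least squares. Since $r$ is rarely known, we take $k>r$.

Xiong, Ding and Du (2024) identified two sources of slow convergence in this problem. With two factors, their linear rate degrades as the initialization shrinks. With one factor, convergence is sublinear. We sharpen both findings. In this section we normalize $\|M^\star\|=1$.

### 1.1 Setting 1: Asymmetric Parameterization

The model is $FG^\top$ with $F,G\in\mathbb R^{n\times k}$, initialized as Gaussian matrices of scales $\alpha$ and $\alpha/3$. The main theorem of Xiong et al. bounds the error by $\exp(-\Omega(\eta\alpha^2t))$.

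This rate favors a large $\alpha$. Their proof, however, leaves the origin through a spectral phase, which needs $\alpha$ to be exponentially small in $\kappa$. It also needs $\eta=O(\alpha^4)$ to preserve the imbalance $F^\top F-G^\top G$. As a result, the exponent $\eta\alpha^2$ never exceeds $n^{-12}(k/n)^{\Omega(\kappa)}$.

**Contribution 1: Exact Convergence with a Moderate Initialization and Step Size.** We remove both restrictions, keeping the algorithm and the form of the initialization.

**Theorem 1 (Informal).** *Suppose the isometry constant, $\alpha$ and $\eta$ are at most $1/\mathrm{poly}(k,\kappa,\log(n/\alpha))$. With high probability, after $O(\kappa\log(n\kappa/\alpha)/\eta)$ iterations,*
$$\|F_tG_t^\top-M^\star\|_F^2\le Ck\alpha^4\exp(-c\eta\alpha^2t).$$

For the largest admissible $\alpha$ and $\eta$, the dimension enters the rate only through $\log n$.

**Technical Insight.** At a moderate scale, the signal starts at size about $\alpha\sqrt{k/n}$, while the rest of the iterate has size $\alpha$. In the worst case the rest could cancel the signal, and the two quickly become dependent.

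We treat a few snapshots of the signal as fixed parameters. The force acting on the signal is then a Lipschitz function of the Gaussian initialization, so it concentrates. Reflecting the columns of the factors shows that its mean is small in every direction in which the signal is small. The number of parameters in the snapshots depends on $n$ only logarithmically, so a union bound covers the true trajectory.

**Contribution 2: A Matching Lower Bound.** Xiong et al. showed that the dependence on $\alpha$ is necessary in a diagonal factorization example with a specially aligned starting point. We show that it is necessary on every instance covered by Theorem 1.

**Theorem 2 (Informal).** *In the setting of Theorem 1, $\|F_tG_t^\top-M^\star\|_F^2\ge c\alpha^4\exp(-C\eta\alpha^2t)$.*

**Technical Insight.** Near a solution, the squared gradient norm contracts quickly until it is $O((\alpha^2+\sqrt f)f)$, where $f$ is the loss. We show that this inequality persists once it holds. It limits the progress of every later step.

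### 1.2 Setting 2: Symmetric Parameterization

Here $M^\star$ is positive semidefinite and the model is $ZZ^\top$. Xiong et al. proved an $\Omega(1/t^2)$ lower bound for a fully observed matrix and $k=\widetilde\Omega((r\kappa)^8)$. Its coefficient vanishes as $\alpha\to0$ or $n\to\infty$.

**Contribution 3: One Extra Column Causes Sublinear Convergence.**

**Theorem 3 (Informal).** *Under the conditions of Theorem 1, symmetric matrix sensing with any $r<k\le n/8$ satisfies $\|Z_tZ_t^\top-M^\star\|_F^2\ge c(\alpha^{-2}+\eta t)^{-2}$.*

## 2 Related Work

Table 1 compares guarantees for randomly initialized GD on over-parameterized asymmetric matrix sensing.

| | Scale $\alpha$ | Step size $\eta$ | Exact convergence | Lower bound |
|---|---|---|---|---|
| Soltanolkotabi et al. (2023) | $\le n^{-2}(k/n)^{\Omega(\kappa)}$ | $\widetilde O(\kappa^{-5})$ | no | none |
| Xiong et al. (2024) | $\le n^{-2}(k/n)^{\Omega(\kappa)}$ | $O(\alpha^4)$ | $e^{-\Omega(\eta\alpha^2t)}$ | diagonal example |
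| Theorem 4, for $k\ge2r$ | $\widetilde O((kr\kappa^3)^{-1/2})$ | $\widetilde O((k\sqrt r\,\kappa^{5/2})^{-1})$ | $e^{-\Omega(\eta\alpha^2t)}$ | $e^{-O(\eta\alpha^2t)}$ |

*Table 1. Here $\|M^\star\|=1$ and $k\le n/8$. The isometry assumptions are compared in Section 4.*

**Small and Large Initialization.** Li, Ma and Zhang (2018) and Stöger and Soltanolkotabi (2021) analyzed small initialization in the symmetric problem. Soltanolkotabi, Stöger and Xie (2023) treated the asymmetric problem. These results reach an error polynomial in $\alpha$, so $\alpha$ must be tuned to the target accuracy. They need an isometry only of order $O(r)$, whereas we, like Xiong et al., assume order $O(k)$.

We borrow four devices from these papers: a slowly moving signal subspace, a growth recursion for the least singular value, the symmetric lifting, and direction-by-direction control of the imbalance.

Chen, Chen, Elmasri and Sun (2023) studied large initialization for matrix factorization. For phase retrieval, Chen, Chi, Fan and Ma (2019) handled random initialization with leave-one-out and random-sign sequences. Our reflection argument is related in spirit. Theirs uses the randomness of the measurements, while our measurements are deterministic.

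**Imbalance and Local Rates.** Imbalance is known to yield linear rates in two-layer linear networks (Min et al., 2021). Its use for over-parameterized sensing is due to Xiong et al., and we follow their idea.

Josz and Ouyang (2026) computed the Kurdyka–Łojasiewicz exponents of the sensing loss. The exponent is $1/2$ at almost every minimizer in the asymmetric case and $3/4$ in the symmetric case. These local results do not quantify the rate from a random start. Chen, Zhang and Zhang (2026) obtained local sublinear rates in the presence of a balancing regularizer.

**Avoiding the Slowdown.** Faster rates are available if the algorithm is changed. Options include preconditioning (Zhang, Fattahi and Zhang, 2021; Xu et al., 2023), the rescaling step of Xiong et al., and adaptive step sizes (Davis, Drusvyatskiy and Jiang, 2024). The last paper describes a slow manifold that attracts GD. Our lower bound makes a similar picture quantitative without constructing the manifold.

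## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. The nonzero singular values of $M^\star\in\mathbb R^{n\times n}$ are $\sigma_1\ge\dots\ge\sigma_r$, and $\kappa=\sigma_1/\sigma_r$. Throughout, $r<k\le n/8$.

**Restricted Isometry Property (RIP).** The operator $\mathcal A(B)=(\langle A_i,B\rangle)_{i\le m}$ is fixed and satisfies
$$(1-\delta)\|B\|_F^2\le\|\mathcal A(B)\|^2\le(1+\delta)\|B\|_F^2\qquad\text{whenever }\operatorname{rank}B\le2k.$$

**Asymmetric Matrix Sensing.** GD on $\frac12\|\mathcal A(FG^\top-M^\star)\|^2$ is
$$F_{t+1}=F_t-\eta\,\mathcal A^*\mathcal A(F_tG_t^\top-M^\star)G_t,\qquad G_{t+1}=G_t-\eta\,[\mathcal A^*\mathcal A(F_tG_t^\top-M^\star)]^\top F_t.\tag{1}$$
It starts from $F_0=\alpha\widetilde F$ and $G_0=(\alpha/3)\widetilde G$, where all entries of $\widetilde F,\widetilde G$ are independent $\mathcal N(0,1/n)$.

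**Symmetric Matrix Sensing.** For $M^\star\succeq0$ we run GD with step size $\eta$ on $\frac14\|\mathcal A(ZZ^\top-M^\star)\|^2$. The entries of $Z_0\in\mathbb R^{n\times k}$ are independent $\mathcal N(0,\alpha^2/n)$.

**Parameters.** Fix $\upsilon\in(0,1)$, $0<\alpha\le\sqrt{\sigma_1}$ and $\eta>0$. Define
$$\gamma=\upsilon\,\frac{k-r+1}{k},\qquad\Lambda=\log\frac{n\kappa\sqrt{\sigma_1}}{\gamma\alpha},\qquad\varepsilon=\kappa\delta\sqrt r+\alpha\sqrt{k/\sigma_1}+k\kappa\Lambda\,\eta\sigma_1 .$$
We assume one of the following conditions, with $c$ sufficiently small and $C$ sufficiently large. The first allows a moderate initialization. The second allows a larger $\varepsilon$ when the initialization is small.
$$\varepsilon\le\frac{c\,\gamma}{\kappa^{3/2}\sqrt r\,\Lambda};\tag{M}$$
$$\varepsilon\le\frac{c}{\kappa\Lambda}\qquad\text{and}\qquad\alpha\le\frac{c\sqrt{\sigma_1}}{k}\Big(\frac\gamma\kappa\sqrt{\frac kn}\Big)^{C\kappa}.\tag{S}$$

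## 4 Tight Convergence Rate of Asymmetric Matrix Sensing

**Theorem 4.** *Assume (M) or (S). There is $T\le C\Lambda/(\eta\sigma_r)$ such that, with probability at least $1-\upsilon^{k-r+1}-Ce^{-cn}-n^{-10}$, the iterates (1) satisfy*
$$c\,\alpha^4e^{-C\eta\alpha^2t}\ \le\ \|F_tG_t^\top-M^\star\|_F^2\ \le\ Ck\,\alpha^4e^{-c\eta\alpha^2t}\qquad\text{for all }t\ge T.$$

**Corollary 5.** *Let $\lambda=\log(n\kappa/\upsilon)$ and $\varepsilon_*=c_*\gamma/(\kappa^{3/2}\sqrt r\,\lambda)$, where $c_*$ is a small absolute constant. Suppose $\delta\le\varepsilon_*/(\kappa\sqrt r)$, and choose $\alpha=\varepsilon_*\sqrt{\sigma_1/k}$ and $\eta=\varepsilon_*/(k\kappa\lambda\sigma_1)$. With the probability of Theorem 4,*
$$\|F_tG_t^\top-M^\star\|_F^2\le\sigma_r^2e^{-t/N}\quad\text{for all }t\ge N,\qquad N=C\gamma^{-3}k^2r^{3/2}\kappa^{11/2}\lambda^4 .$$

*Proof.* We have $\Lambda\le C\lambda+\log(1/c_*)$, so (M) holds when $c_*$ is small. Moreover $\eta\alpha^2=\varepsilon_*^3/(k^2\kappa\lambda)$, $T\lesssim1/(\eta\alpha^2)$ and $Ck\alpha^4\le\sigma_r^2$. Apply Theorem 4. ∎

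**Comparison with the Earlier Theorem.** Among other conditions, Xiong et al. assume
$$\delta\sqrt k\lesssim\min\Big\{\frac{\kappa^{-6}}{\log(\sqrt{\sigma_r}/(n\alpha))},\frac1{\kappa^3\sqrt r}\Big\},\qquad\alpha\lesssim\frac{\sqrt{\sigma_1}}{k^5n^2}\Big(\frac{\sqrt k-\sqrt{r-1}}{\kappa^2\sqrt{2n}}\Big)^{C\kappa},\qquad\eta\lesssim\frac{\alpha^4}{\sigma_1^3}.$$
For fixed $\upsilon$, and up to the values of the numerical constants, these imply (S). Theorem 4 therefore covers their regime. Within it, the admissible step size grows from $\alpha^4/\sigma_1^3$ to $c/(k\kappa^2\Lambda^2\sigma_1)$, the bound on $\delta$ loses its factor $k^{-1/2}$, and the rate becomes two-sided.

**The Cost of a Moderate Initialization.** Corollary 5 needs $\delta\lesssim\gamma/(\kappa^{5/2}r\lambda)$. For $k\ge2r$ we have $\gamma\ge\upsilon/2$. For fixed $\upsilon$, the requirement is then at most a factor $O(\lambda)$ stricter than the earlier $\delta\lesssim1/(\kappa^3\sqrt{kr})$. For $r<k<2r$ there is a further factor $k/(k-r+1)\le r$.

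### 4.1 Proof Sketch of Theorem 4

The proof has three phases.

1. The signal grows to full size, while the other $k-r$ singular values of the stacked factors stay $O(\alpha)$ (Appendix B). Concentration and reflection are used only here.
2. The loss falls to $O(k\alpha^4)$ at a rate independent of $\alpha$ (Appendix C).
3. The imbalance keeps $\sigma_k(F_t)\gtrsim\alpha$, which gives the upper bound. An invariant inequality between the gradient and the loss gives the lower bound (Appendix D).

The step size can be large because discretization changes the imbalance in a direction $w$ only in proportion to $\|F_tw\|^2+\|G_tw\|^2$. The imbalance is needed only in directions where this quantity is $O(\alpha^2)$.

## 5 Lower Bound of Symmetric Matrix Sensing

**Theorem 6.** *Let $M^\star\succeq0$ and assume (M) or (S). With $T$ and the probability as in Theorem 4, symmetric GD satisfies*
$$\|Z_tZ_t^\top-M^\star\|_F^2\ge\frac{c}{(\alpha^{-2}+\eta t)^2}\qquad\text{for all }t\ge T.$$

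In particular, $\liminf_t\,(\eta t)^2\|Z_tZ_t^\top-M^\star\|_F^2$ is at least an absolute constant. The order $t^{-2}$ agrees with the upper bound of Zhuo et al. (2021). Theorem 6 does not contain the symmetric theorem of Xiong et al., which also allows $k>n/8$ and has a different range of $\alpha$ and $\eta$.

## 6 Conclusion

From an imbalanced Gaussian initialization, the convergence exponent of over-parameterized GD is $\Theta(\eta\alpha^2)$. Both $\alpha$ and $\eta$ can be chosen to depend on the dimension only logarithmically. We have not optimized the powers of $k$, $r$ and $\kappa$. Our proof does not reach $\alpha^2\asymp\sigma_r$, and it uses the unequal variances of the two factors.

---

# Appendix

## A Preliminaries for the Proofs

### A.1 Conventions

By rescaling we assume $\sigma_1=1$, so $\sigma_r=1/\kappa$. Set
$$T_0=\lceil C_0\kappa\Lambda/\eta\rceil,\qquad T=3T_0,\qquad\tau=\eta T\asymp\kappa\Lambda.$$
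The absolute constant $C_0$ only has to be large relative to finitely many decay rates, none of which depends on it. Later constants may depend on $C_0$, and the constant $c$ in (M) and (S) is chosen last. We write $a\ll b$ if $a/b$ can be made as small as needed by this last choice.

Either condition gives
$$\varepsilon\tau\ll1,\qquad\delta\sqrt r\le\varepsilon\sigma_r,\qquad\sqrt k\,\alpha\le\varepsilon,\qquad\eta\le\varepsilon\sigma_r,\qquad k\tau\eta\lesssim\varepsilon.\tag{2}$$
In particular $\varepsilon\ll\sigma_r$. Also $e^{-\Lambda}\le\alpha/n$. For matrices, $O(\cdot)$ refers to the spectral norm.

### A.2 A Common Form for Both Problems

In the *asymmetric case*, let $\mathcal D(B)=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$ and let $\mathcal S$ be the range of $\mathcal D$. Put
$$Z=\tfrac1{\sqrt2}\begin{pmatrix}F\\G\end{pmatrix},\quad J=\operatorname{diag}(I,-I),\quad\nu=2,\quad H=\mathcal D(M^\star),\quad\mathcal T\mathcal D(B)=\mathcal D(\mathcal A^*\mathcal AB).$$
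In the *symmetric case*, let $\mathcal S$ be the space of symmetric matrices. Put $J=0$, $\nu=1$ and $H=M^\star$, and let $\mathcal TB$ be the symmetric part of $\mathcal A^*\mathcal AB$.

In both cases define $\mathcal P(B)=B-JBJ$ for symmetric $B$. Every $S\in\mathcal S$ satisfies $SJ=-JS$ and $\langle S,\mathcal P(B)\rangle=\nu\langle S,B\rangle$. Let
$$R=\mathcal P(ZZ^\top)-H,\qquad S=\mathcal TR,\qquad f(Z)=\frac{\langle R,S\rangle}{4\nu}.$$
Then
$$g:=\nabla f(Z)=SZ,\qquad\nabla^2f(Z)[D]=SD+\big[\mathcal T\mathcal P(DZ^\top+ZD^\top)\big]Z.\tag{3}$$
Both algorithms read $Z_{t+1}=Z_t-\eta g_t$. We abbreviate $f_t=f(Z_t)$, and likewise for other quantities. Let $\mathcal E=\mathcal T-\mathrm{Id}$.

**Lemma 7.** *If $B\in\mathcal S$ has rank at most $8k$ and $D$ has at most $2k$ columns, then $|\langle\mathcal EB,B\rangle|\lesssim\delta\|B\|_F^2$ and $\|(\mathcal EB)D\|_F\lesssim\delta\|B\|_F\|D\|$.*

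The proof is in Appendix E. In particular, $f\asymp\|R\|_F^2$, and $\|R\|_F^2$ is $\nu$ times the squared recovery error.

Suppose $\|Z\|\le2$ and $\|R\|_F\le10\sqrt r$. By Lemma 7, $\|S\|\lesssim1$ and $\|g\|_F\lesssim\|R\|_F$. By (3), on the segment from $Z$ to $Z-\eta g$ the Hessian is bounded and Lipschitz, with absolute constants. Hence
$$\tfrac\eta2\|g\|_F^2\le f(Z)-f(Z-\eta g)\le2\eta\|g\|_F^2.\tag{4}$$

Let $\Delta=Z^\top JZ$, which is $\frac12(F^\top F-G^\top G)$ in the asymmetric case. Since $SJ=-JS$,
$$\Delta_{t+1}-\Delta_t=\eta^2g_t^\top Jg_t,\qquad\text{and so}\qquad\|\Delta_t-\Delta_s\|_F\le2\eta f_s\tag{5}$$
whenever (4) holds at times $s,\dots,t-1$.

### A.3 Spectral Coordinates

Let $\widehat H=\mathcal TH$, so that $\|\widehat H-H\|\lesssim\delta\sqrt r$. Let $U$ contain its top $r$ orthonormal eigenvectors, and let $\widehat\Sigma$ be the diagonal matrix of their eigenvalues. In the asymmetric case, $U=\frac1{\sqrt2}\binom{U_F}{U_G}$, where $U_F,U_G$ are the top singular vectors of $\mathcal A^*\mathcal AM^\star$.

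Let $H_+$ be the positive part of $H$. Then $H=\mathcal P(H_+)$ and $|H|=H_++JH_+J$. By Weyl's inequality and the Davis–Kahan theorem, the entries of $\widehat\Sigma$ are within $C\delta\sqrt r$ of $\sigma_1,\dots,\sigma_r$, and
$$U^\top JU=0,\qquad\|\widehat H-\mathcal P(U\widehat\Sigma U^\top)\|\lesssim\delta\sqrt r,\qquad\|U\widehat\Sigma U^\top-H_+\|\lesssim\varepsilon.\tag{6}$$

Write $Z=UX+U_\perp W$, where $[U,U_\perp]$ is orthogonal. We call $X\in\mathbb R^{r\times k}$ the *signal*. Put $\Gamma=\widehat\Sigma-XX^\top$ and $E=\mathcal E\mathcal P(ZZ^\top)$, so that $S=\mathcal P(ZZ^\top)-\widehat H+E$. GD becomes
$$X_{t+1}=X_t+\eta\Gamma_tX_t+\eta\,p(X_t,W_t),\qquad W_{t+1}=q(X_t,W_t),\tag{7}$$
where
$$p=-XW^\top W+U^\top JZ\Delta-U^\top EZ,\qquad q=W-\eta U_\perp^\top g.\tag{8}$$
Both maps commute with right multiplication of $(X,W)$ by an orthogonal $k\times k$ matrix.

### A.4 Initialization

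**Lemma 8.** *With probability at least $1-\upsilon^{k-r+1}-Ce^{-cn}$, the following hold.*

1. *$\|Z_0\|\le2\alpha$ and $\sigma_r(X_0)\ge\ell_0:=\frac16\gamma\alpha\sqrt{k/n}$.*
2. *In the asymmetric case, $\frac{\alpha^2}{16}I\preceq\Delta_0\preceq\alpha^2I$.*
3. *The matrices $(I-U_FU_F^\top)F_0$ and $(I-U_GU_G^\top)G_0$ have $k$-th singular value at least $\alpha/6$. In the symmetric case, the same holds for $(I-UU^\top)Z_0$.*

The proof is in Appendix E. From now on we work on this event.

## B Phase 1: Growth of the Signal

For a large constant $C_1$, define the closed convex sets
$$\mathcal K=\{X:XX^\top\preceq\widehat\Sigma+C_1\varepsilon I\},\qquad\mathcal B=\{W:\|W\|_F\le C_1\varepsilon\}.$$
On $\mathcal K\times\mathcal B$ we have $\|Z\|\le2$, $\|Z\|_F\le2\sqrt r$ and $\|R\|_F\le10\sqrt r$. Lemma 7 also gives $\|E\|+\|EU\|_F\lesssim\delta\sqrt r$ there.

### B.1 The Iterates Stay in a Convex Set

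**Lemma 9.** *For all $t\le T$, $(X_t,W_t)\in\mathcal K\times\mathcal B$.*

*Proof.* The claim holds at $t=0$. Assume it up to time $t$. The implicit constants in this proof do not depend on $C_1$.

*Bound on $X_{t+1}$.* Since $U^\top JU=0$, both $\|U^\top JZ\|$ and $\|\Delta\|$ are $O(\|W\|)$. Thus (8) gives $\|p_t\|\lesssim C_1^2\varepsilon^2+\delta\sqrt r\lesssim\varepsilon\sigma_r$. Expanding (7) and using $\eta\le\varepsilon\sigma_r$, we get
$$\begin{aligned}\Gamma_{t+1}&=(I-\eta X_tX_t^\top)\Gamma_t(I-\eta X_tX_t^\top)+O(\eta\varepsilon\sigma_r)\\&=(I-\eta\widehat\Sigma)\Gamma_t(I-\eta\widehat\Sigma)+2\eta\Gamma_t^2+O(\eta\varepsilon\sigma_r).\end{aligned}\tag{9}$$
For large $C_1$, the second line yields
$$\lambda_{\min}(\Gamma_{t+1})\ge-(1-\eta\sigma_r)C_1\varepsilon-C\eta\varepsilon\sigma_r\ge-C_1\varepsilon.$$

*Bound on $W_{t+1}$.* For $s\le t$, (5) and (2) give $\|\Delta_s\|_F\lesssim\sqrt k\alpha^2+\eta r\lesssim\varepsilon/\tau$. With $\Psi=I+\eta(\widehat H-E_s)$,
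$$Z_{s+1}=\Psi Z_s(I-\eta Z_s^\top Z_s)+\Xi_s,\qquad\Xi_s=\eta JZ_s\Delta_s+\eta^2(\widehat H-E_s)Z_sZ_s^\top Z_s.$$
Hence $\|\Xi_s\|_F\lesssim\eta\varepsilon/\tau$. In the basis $[U,U_\perp]$, the blocks of $\Psi$ satisfy
$$\sigma_{\min}(\Psi_{11})\ge1+\tfrac34\eta\sigma_r,\qquad\|\Psi_{12}\|_F=\|\Psi_{21}\|_F\lesssim\eta\delta\sqrt r,\qquad\|\Psi_{22}\|\le1+C\eta\delta\sqrt r.$$

Define $Y_0=0$ and $Y_{s+1}=(\Psi_{21}+\Psi_{22}Y_s)(\Psi_{11}+\Psi_{12}Y_s)^{-1}$. As long as $\|Y_s\|_F\le1$,
$$\|Y_{s+1}\|_F\le(1-\eta\sigma_r/2)\|Y_s\|_F+C\eta\delta\sqrt r.$$
By induction, $\|Y_s\|_F\lesssim\kappa\delta\sqrt r\le\varepsilon$ for $s\le t+1$.

The definition of $Y_{s+1}$ gives $[-Y_{s+1},I]\,\Psi=(\Psi_{22}-Y_{s+1}\Psi_{12})[-Y_s,I]$. Since $\|I-\eta Z_s^\top Z_s\|\le1$, it follows that
$$\|W_{s+1}-Y_{s+1}X_{s+1}\|_F\le(1+C\eta\delta\sqrt r)\|W_s-Y_sX_s\|_F+C\eta\varepsilon/\tau.$$
We have $\tau\delta\sqrt r\ll1$ and $\|W_0\|_F\le2\varepsilon$, so the left side is $O(\varepsilon)$ for $s\le t$. Therefore $\|W_{t+1}\|_F\le C\varepsilon\le C_1\varepsilon$. ∎

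### B.2 The Two Blocks Are Weakly Coupled

**Lemma 10.** *On $\mathcal K\times\mathcal B$ we have $S=-\mathcal P(U\Gamma U^\top)+O(\varepsilon)$. For two points of this set, with $a=\|X-X'\|_F$ and $b=\|W-W'\|_F$,*
$$\|p-p'\|_F\lesssim\varepsilon(a+b),\qquad\|q-q'\|_F\le b+C\eta\varepsilon(a+b).$$

*Proof.* The formula for $S$ follows from (6), $\|W\|\lesssim\varepsilon$ and $\|E\|\lesssim\varepsilon$.

Let $f^0(Z)=\|\mathcal P(ZZ^\top-U\widehat\Sigma U^\top)\|_F^2/(4\nu)$, and let $\mathcal H=\nabla^2f^0(UX)$. Compare the two Hessians using (3), the formula for $S$ and Lemma 7. This shows that $\nabla^2f(Z)-\mathcal H$ has operator norm $O(\varepsilon)$ with respect to $\|\cdot\|_F$.

Because $U^\top JU=0$, we have $\nabla f^0(UX)=-U\Gamma X$ for every $X$. So $\mathcal H$ preserves the $X$-directions. Being self-adjoint, it is block diagonal, and its $X$-block is the derivative of $X\mapsto-\Gamma X$. If $U^\top D=0$, dropping the nonnegative second term of the Hessian gives
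$$\langle D,\mathcal HD\rangle\ge\langle D,JU\Gamma U^\top JD\rangle\ge-C_1\varepsilon\|D\|_F^2.$$

Since $p=-U^\top g-\Gamma X$, its derivative is $-U^\top(\nabla^2f(Z)-\mathcal H)$, which has norm $O(\varepsilon)$. Likewise $\|\partial_Xq\|\lesssim\eta\varepsilon$. Finally, $\partial_Wq$ is self-adjoint with spectrum in $[1-C\eta,\,1+C\eta\varepsilon]$. Integrate along the segment between the two points. ∎

### B.3 Restarting and Reflection

For a unit vector $w\in\mathbb R^k$, let $x_t^*(w)=\max_{s\le t}\|X_sw\|$. The next lemma is the main step. Its last estimate gains a factor $n^{-1/2}$ in the additive term.

**Lemma 11.** *For all $t\le T$ and all unit $w$,*
$$\|W_tw\|\le4\alpha+C\varepsilon\tau\,x_t^*(w),\qquad\|p_tw\|\lesssim\varepsilon\,(x_t^*(w)+\alpha).\tag{10}$$
*Outside a further event of probability at most $n^{-10}$, for all such $t$ and $w$,*
$$\|p_tw\|\lesssim\varepsilon\,(x_t^*(w)+\rho),\qquad\rho:=\alpha\sqrt{rk\tau\Lambda/n}.\tag{11}$$

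*Proof.* **Step 1: restarted trajectories.** Let $h=\lceil1/\eta\rceil$. Take any sequence $\mathbf x=(x_j)_{0\le j\le T/h}$ in $\mathcal K$ and any matrix $V$ of the shape of $W_0$.

Define a trajectory $(\widetilde X_t,\widetilde W_t)$ as follows. It starts at $(x_0,\operatorname{Proj}_{\mathcal B}V)$. Each step applies (7) and then the Frobenius projection onto $\mathcal K\times\mathcal B$. At each time $jh$, the first component is overwritten by $x_j$. Put $\widetilde p_t(\mathbf x,V)=p(\widetilde X_t,\widetilde W_t)$.

By Lemma 9, the input $x_j=X_{jh}$, $V=W_0$ reproduces the GD trajectory. Both sets are invariant under right multiplication by an orthogonal $O$, so the projections commute with it. Hence the input $(\mathbf xO,VO)$ produces $(\widetilde X_tO,\widetilde W_tO)$, and
$$\widetilde p_t(\mathbf xO,VO)=\widetilde p_t(\mathbf x,V)\,O.\tag{12}$$

**Step 2: Lipschitz bounds.** Fix $t$ and two inputs, and let $d=\max_{jh\le t}\|x_j-x_j'\|_F$. For $s\le t$, let $a_s$ and $b_s$ be the Frobenius distances between the two $\widetilde X_s$ and the two $\widetilde W_s$. Put $b_s^*=\max_{u\le s}b_u$.

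Projections are nonexpansive. Between restarts, Lemma 10 therefore gives $a_{s+1}\le(1+C\eta)a_s+C\eta\varepsilon b_s$. Since $h\eta\le2$, we obtain $a_s\lesssim d+b_s^*$. Lemma 10 then gives $b_{s+1}^*\le b_s^*+C\eta\varepsilon(d+b_s^*)$, and so $d+b_t^*\le e^{C\varepsilon\tau}(d+b_0)$. As $\varepsilon\tau\ll1$,
$$b_t\le2\|V-V'\|_F+C\varepsilon\tau d,\qquad\|\widetilde p_t-\widetilde p_t'\|_F\lesssim\varepsilon\,(d+\|V-V'\|_F).\tag{13}$$

Let $O=I-2ww^\top$. For every matrix $B$ with $k$ columns, $\|B-BO\|_F=2\|Bw\|$. Applying (13) to the GD input and its reflection by $O$ proves (10).

**Step 3: the mean.** For deterministic $\mathbf x$, let $\bar p_t(\mathbf x)=\mathbb E\,\widetilde p_t(\mathbf x,W_0)$. The expectation is over the unconditioned Gaussian law of $W_0$. This law is invariant under $W_0\mapsto W_0O$, so (12) gives $\bar p_t(\mathbf xO)=\bar p_t(\mathbf x)O$. By (13) with $V=V'$,
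$$2\|\bar p_t(\mathbf x)w\|=\|\bar p_t(\mathbf x)-\bar p_t(\mathbf xO)\|_F\lesssim\varepsilon\max_{jh\le t}\|x_jw\|.\tag{14}$$

**Step 4: uniform concentration.** Fix $\mathbf x$, $t$ and unit vectors $v,w$. By (13), $v^\top\widetilde p_t(\mathbf x,W_0)w$ is a $C\varepsilon\alpha/\sqrt n$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives
$$\mathbb P\Big(|v^\top(\widetilde p_t-\bar p_t)w|>Cu\,\varepsilon\alpha/\sqrt n\Big)\le2e^{-u^2/2}.$$
We take a union bound over three nets.

- For $v$ and $w$, use $\frac14$-nets of the unit spheres. There are at most $9^{r+k}$ pairs.
- For each of the at most $\tau+1$ snapshots, use an $\alpha/\sqrt n$-net of $\mathcal K$. It has at most $(C\sqrt{rn}/\alpha)^{rk}$ points.
- For $t$, use each restart time and every $\lceil\alpha/(\eta\sqrt{rn})\rceil$-th step after it, up to the next restart. This gives $O(\tau\sqrt{rn}/\alpha)$ times.

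Between restarts, a step moves the state by $O(\eta\sqrt r)$ in Frobenius norm. By Lemma 10 and (13), rounding $(\mathbf x,t)$ to the nets thus changes $\widetilde p_t$ and $\bar p_t$ by $O(\varepsilon\alpha/\sqrt n)$.

The logarithm of the total number of net points is $O(rk\tau\Lambda)$. Taking $u=C\sqrt{rk\tau\Lambda}$, we find that with probability at least $1-n^{-10}$,
$$\sup_{\mathbf x}\max_{t\le T}\|\widetilde p_t(\mathbf x,W_0)-\bar p_t(\mathbf x)\|\lesssim\varepsilon\rho.$$
This bound is uniform in $\mathbf x$, so it applies to the GD snapshots although they depend on $W_0$. Together with (14), it gives (11). ∎

We also assume (11) from now on. The next lemma removes the maximum over the past.

**Lemma 12.** *Suppose $\|p_tw\|\le C\varepsilon x_t^*(w)+e_t$ for all $t\le T$ and unit $w$, where $e_t\ge0$ is nondecreasing. Then*
$$x_t^*(w)\le2\|X_tw\|+2\tau e_t,\qquad\|p_tw\|\le2C\varepsilon\|X_tw\|+2e_t.$$

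*Proof.* Since $\Gamma_s\succeq-C_1\varepsilon I$, (7) gives, for $s<t$,
$$\|X_{s+1}w\|\ge\|X_sw\|-(C+C_1)\eta\varepsilon\,x_t^*(w)-\eta e_t.$$
Sum from the time at which the maximum $x_t^*(w)$ is attained, and use $\varepsilon\tau\ll1$. This proves the first bound. Substituting it into the hypothesis proves the second. ∎

### B.4 The Least Singular Value Grows

**Lemma 13.** *For $t\le T$, $\sigma_r(X_t)\ge\ell_t:=\min\{\ell_0(1+\eta\sigma_r/4)^t,\ \sqrt{\sigma_r}/2\}$.*

*Proof.* We first show that Lemma 12 applies with some $e_t\ll\sigma_r\ell_t$.

Under (M), take $e_t=C\varepsilon\rho$, as allowed by (11). Then
$$\frac{e_t}{\sigma_r\ell_t}\lesssim\frac{\varepsilon\kappa\sqrt{r\tau\Lambda}}{\gamma}\lesssim\frac{\varepsilon\kappa^{3/2}\sqrt r\,\Lambda}{\gamma}\ll1.$$

Under (S), (8) and $\|S_s\|\lesssim1$ give $\|p_t\|\lesssim\|Z_t\|_F^3\lesssim k^{3/2}\alpha^3e^{C\eta t}$. Combining this with (10), we may take
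$$e_t=C\min\{\varepsilon\alpha,\ k^{3/2}\alpha^3e^{C\eta t}\}.$$
If $\ell_t\ge\alpha$, then $e_t\ll\sigma_r\ell_t$ because $\varepsilon\ll\sigma_r$. If $\ell_t<\alpha$, then $e^{\eta t}\le(\alpha/\ell_0)^{5\kappa}$. Put $\xi=\gamma\sqrt{k/n}\le8^{-1/2}$, so that $\alpha/\ell_0=6/\xi\le\xi^{-3}$. Then
$$\frac{e_t}{\sigma_r\ell_t}\lesssim\kappa k^{3/2}\alpha^2\xi^{-C'\kappa}\ll1,$$
provided the constant in the exponent of (S) is large enough.

Now argue by induction; the case $t=0$ is Lemma 8. Let $Q\in\mathbb R^{k\times r}$ be an orthonormal basis of the row space of $X_t$, and let $B=p_tQ(X_tQ)^{-1}$. Lemma 12 gives $\|B\|\le2C\varepsilon+2e_t/\ell_t\ll\sigma_r$. By (7),
$$X_{t+1}Q=\big(I+\eta\widehat\Sigma+\eta B+O(\eta^2)\big)(I-\eta X_tX_t^\top)X_tQ.$$
The first factor has least singular value at least $1+\frac34\eta\sigma_r$. The function $x(1-\eta x^2)$ increases on $[0,2]$. Therefore
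$$\sigma_r(X_{t+1})\ge(1+\tfrac34\eta\sigma_r)(1-\eta\ell_t^2)\ell_t\ge(1+\tfrac14\eta\sigma_r)\ell_t\ge\ell_{t+1}.\qquad∎$$

**Proposition 14.** *Let $\beta_t=\sigma_{r+1}(Z_t)$.*

1. *For $T_0\le t\le T$, $\|Z_tZ_t^\top-H_+\|\lesssim\varepsilon$.*
2. *For $s\le t\le T$ and unit $w$, $\|Z_sw\|\lesssim\|X_tw\|+\alpha$. In particular, $\beta_t\lesssim\alpha$.*
3. *$f_T\gtrsim\alpha^4$.*

*Proof.* (1) For large $C_0$, Lemma 13 gives $X_tX_t^\top\succeq\frac{\sigma_r}4I$ for $T_0/2\le t\le T$. The first line of (9) then gives $\|\Gamma_{t+1}\|\le(1-\eta\sigma_r/4)\|\Gamma_t\|+C\eta\varepsilon\sigma_r$. Hence $\|\Gamma_t\|\lesssim\varepsilon$ for $T_0\le t\le T$. Now use (6) and Lemma 9.

(2) Lemma 12 with $e_t=C\varepsilon\alpha$ gives $x_t^*(w)\le2\|X_tw\|+\alpha$. By (10),
$$\|W_sw\|\le5\alpha+\tfrac12\|X_tw\|.\tag{15}$$
These two bounds give the first claim. For the second, note that $\ker X_t$ has dimension at least $k-r$.

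(3) Let $\Pi_0$ project onto the orthogonal complement of the columns of $U$ and $JU$. By Lemma 10, $\|\Pi_0S_t\|\lesssim\varepsilon$. Part (2) then gives
$$\|\Pi_0(Z_T-Z_0)w\|\lesssim\varepsilon\tau(\|X_Tw\|+\alpha).$$
Let $\Phi$ be $F_T$ or $G_T$, or $Z_T$ in the symmetric case. By Lemma 8(3),
$$\|\Phi w\|\ge\alpha/6-C\varepsilon\tau(\|X_Tw\|+\alpha).$$

In the asymmetric case, $U_F^\top F=X+U^\top JU_\perp W$ and $U_G^\top G=X-U^\top JU_\perp W$. So in both cases (15) also gives
$$\|\Phi w\|\ge\|X_Tw\|-\|W_Tw\|\ge\tfrac12\|X_Tw\|-5\alpha.$$
Use the first bound if $\|X_Tw\|\le12\alpha$ and the second otherwise. This shows $\sigma_k(\Phi)\ge\alpha/12$. The fitted matrix thus has $k$-th singular value at least $\alpha^2/144$, whereas $M^\star$ has rank $r<k$. ∎

## C Phase 2: Fast Local Convergence

Let $\mathcal U=\{Z:\|ZZ^\top-H_+\|\le\sigma_r/100\}$, and let $\Pi_H$ project onto the range of $H$.

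**Lemma 15.** *Let $Z\in\mathcal U$ and $\beta=\sigma_{r+1}(Z)$.*

1. *$\|R\Pi_H\|_F\le2\sqrt\kappa\,\|g\|_F+\frac1{20}\|R\|_F$.*
2. *$f\lesssim\kappa\|g\|_F^2+k\beta^4$.*
3. *If also $\|R\|_F\le\sigma_r/100$, then $g_+=\nabla f(Z-\eta g)$ satisfies*
$$\|g_+\|_F^2\le(1-\eta\sigma_r/5)\|g\|_F^2+C\eta\sigma_r\beta^2f.$$

*Proof.* Let $P=ZZ^\top$ and let $P_1$ be its best rank-$r$ approximation. Put $\widetilde P=P+JPJ$ and $\widetilde P_1=P_1+JP_1J$. Let $\Pi$ project onto the range of $\widetilde P_1$.

Weyl's inequality gives $\beta^2\le\sigma_r/100$, so $\|\widetilde P_1-|H|\|\le\sigma_r/25$. The matrix $\widetilde P_1$ has rank at most $\nu r$, and $|H|$ has $\nu r$ eigenvalues that are at least $\sigma_r$. Hence
$$\operatorname{rank}\Pi=\nu r,\qquad\widetilde P\succeq\widetilde P_1\succeq\tfrac{\sigma_r}2\Pi,\qquad\|(I-\Pi)\Pi_H\|\le\tfrac1{25}.\tag{16}$$
Since $SJ=-JS$, we have $\operatorname{tr}(S\widetilde PS)=\nu\|g\|_F^2$. With (16) and Lemma 7, this gives
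$$\|R\Pi\|_F\le\|S\Pi\|_F+C\delta\|R\|_F\le2\sqrt\kappa\,\|g\|_F+C\delta\|R\|_F.\tag{17}$$

(1) This follows from (16) and (17).

(2) Let $R_1=\mathcal P(P_1)-H$, so that $\|R-R_1\|_F\le2\sqrt k\beta^2$. We have $(I-\Pi)R_1=-(I-\Pi)H=(I-\Pi)R_1\Pi_H$. By (16), $\|(I-\Pi)R_1(I-\Pi)\|_F\le\|R_1\|_F/25$. Thus $\|R_1\|_F\le3\|R_1\Pi\|_F$, and (17) finishes the proof.

(3) Let $B=\mathcal P(gZ^\top+Zg^\top)=S\widetilde P+\widetilde PS$. Since $\operatorname{tr}(S\widetilde PS\widetilde P)\ge0$, we have $\|B\|_F^2\ge2\|S\widetilde P\|_F^2$. Also $\|S\|\le\sigma_r/50$. By (3) and Lemma 7,
$$\langle g,\nabla^2f(Z)[g]\rangle=\langle g,Sg\rangle+\frac{\langle\mathcal TB,B\rangle}{2\nu}\ge\frac14\|S\widetilde P\|_F^2-\frac{\sigma_r}{50}\|g\|_F^2.$$

The matrix $\widetilde P$ has rank at most $2k$. Its top $\nu r$ eigenvalues are at least $\sigma_r/2$, and the others are at most $2\beta^2$. Expand the trace in its eigenvectors, and apply Lemma 7 on its range:
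$$\|g\|_F^2\le\operatorname{tr}(S\widetilde PS)\le2\kappa\|S\widetilde P\|_F^2+C\beta^2f.$$
Combining the last two displays,
$$\langle g,\nabla^2f(Z)[g]\rangle\ge0.105\,\sigma_r\|g\|_F^2-C\sigma_r\beta^2f.$$
The Hessian is bounded and Lipschitz, and $\|g\|_F\lesssim1$. Hence
$$\|g_+\|_F^2\le\|g\|_F^2-2\eta\langle g,\nabla^2f(Z)[g]\rangle+C\eta^2\|g\|_F^2.$$
The claim follows because $\eta\ll\sigma_r$. ∎

By Proposition 14, $Z_t\in\mathcal U$ and $\beta_t\lesssim\alpha$ for $T_0\le t\le T$. On this interval, Lemma 15(2) and (4) give $f_{t+1}\le(1-c\eta\sigma_r)f_t+C\eta\sigma_rk\alpha^4$. Since $f_{T_0}\lesssim r$, for large $C_0$ we obtain
$$f_t\lesssim k\alpha^4\ll\sigma_r^2\qquad(2T_0\le t\le T).\tag{18}$$

## D Phase 3: Proof of Theorems 4 and 6

### D.1 The Upper Bound

This subsection concerns the asymmetric case.

**Lemma 16.** *Suppose $Z\in\mathcal U$ and*
$$\tfrac12G^\top G+\tfrac{\alpha^2}{10}I\ \preceq\ F^\top F\ \preceq\ 2G^\top G+3\alpha^2I.\tag{19}$$
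*Then $\|g\|_F^2\gtrsim\alpha^2f$ and $\beta^2\lesssim\alpha^2+\sqrt f$.*

*Proof.* Let $\bar R=FG^\top-M^\star$. Let $\Pi_F$ project onto the column space of $F$, and $\Pi_V$ onto the row space of $M^\star$. We have $(I-\Pi_F)\bar R=-(I-\Pi_F)M^\star=(I-\Pi_F)\bar R\Pi_V$, so
$$\|\bar R\|_F\le\|\Pi_F\bar R\|_F+\|R\Pi_H\|_F.$$
By Lemma 7 and (19),
$$\|\Pi_F\bar R\|_F\le\frac{\|F^\top\mathcal A^*\mathcal A(\bar R)\|_F}{\sigma_k(F)}+C\delta\|\bar R\|_F\le\frac{C\|g\|_F}{\alpha}+C\delta\|\bar R\|_F.$$
Lemma 15(1) and $\alpha^2\le\sigma_r$ now prove the first claim.

Let $G_\perp=(I-\Pi_V)G$. Then $\bar R(I-\Pi_V)=FG_\perp^\top$ and $F^\top F\succeq\frac12G_\perp^\top G_\perp$. Hence $\|\bar R\|^2\ge\frac12\|G_\perp\|^4$. The kernel of $\Pi_VG$ has dimension at least $k-r$. For a unit $w$ in this kernel, (19) gives $\|Zw\|^2\le\frac32(\|G_\perp\|^2+\alpha^2)$. This proves the second claim. ∎

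We now show by induction that, for a large constant $C_2$,
$$\|Z_t-Z_T\|_F\le C_2\sqrt k\,\alpha\qquad\text{for all }t\ge T.\tag{20}$$
Assume (20) at all times $s\in[T,t]$. Since $\sqrt k\alpha\le\varepsilon\ll\sigma_r$, Proposition 14(1) and (18) show that $Z_s\in\mathcal U$ and that (4) holds at these times.

Let $w$ be a unit vector. By (5), Proposition 14(2) and (2),
$$|w^\top(\Delta_T-\Delta_0)w|\le\eta^2\sum_{u<T}\|S_uZ_uw\|^2\lesssim\eta\tau\,(\|Z_Tw\|^2+\alpha^2)\lesssim\frac\varepsilon k\big(\|Z_sw\|^2+C_2^2k\alpha^2\big).$$
By (5) and (18), $\|\Delta_s-\Delta_T\|\le2\eta f_T\ll\alpha^2$. Therefore
$$|w^\top(\Delta_s-\Delta_0)w|\le\tfrac1{100}(\|Z_sw\|^2+\alpha^2).$$
Put $a=\|F_sw\|^2$ and $b=\|G_sw\|^2$. With Lemma 8(2), the last bound becomes
$$\frac{\alpha^2}{8}-\frac{a+b+2\alpha^2}{100}\ \le\ a-b\ \le\ 2\alpha^2+\frac{a+b+2\alpha^2}{100},$$
which implies (19).

Lemma 16 and (4) now give
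$$f_{s+1}\le(1-c\eta\alpha^2)f_s,\qquad\sqrt{f_s}-\sqrt{f_{s+1}}\ge c\,\alpha\,\eta\|g_s\|_F.\tag{21}$$
Sum the second inequality, as in the usual Łojasiewicz length argument. This gives $\|Z_{t+1}-Z_T\|_F\lesssim\sqrt{f_T}/\alpha\lesssim\sqrt k\,\alpha$, with a constant independent of $C_2$. The induction closes.

So (21) holds for all $s\ge T$. Since $\eta\alpha^2T=\tau\alpha^2\ll1$, (18) yields $f_t\lesssim k\alpha^4e^{-c\eta\alpha^2t}$. This is the upper bound of Theorem 4.

### D.2 The Lower Bounds

Let $\mu=\alpha^2$ in the asymmetric case and $\mu=0$ in the symmetric case. For all $t\ge2T_0$, (4) holds and
$$Z_t\in\mathcal U,\qquad\beta_t^2\lesssim\mu+\sqrt{f_t}\ll\sigma_r.\tag{22}$$
In the asymmetric case, this follows from Proposition 14 and (18) for $t\le T$, and from Appendix D.1 afterwards. In the symmetric case, $R=ZZ^\top-H_+$. There (18) and (4) keep the loss nonincreasing and the iterates in $\mathcal U$, and Weyl's inequality gives $\beta_t^2\le\|R_t\|$.

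Let $\psi(x)=(\mu+\sqrt x)x$. This function is convex and increasing, so (4) gives
$$\psi(f_{t+1})\ge\psi(f_t)-3\eta(\mu+\sqrt{f_t})\|g_t\|_F^2.$$
By Lemma 15(3) and (22), there is a constant $C_3\ge1$ with
$$\|g_{t+1}\|_F^2\le(1-\eta\sigma_r/5)\|g_t\|_F^2+C_3\eta\sigma_r\psi(f_t).$$

For $K\in\{10C_3,\,20C_3\}$, define $u_t^K=\|g_t\|_F^2-K\psi(f_t)$. By (22), $3K(\mu+\sqrt{f_t})\le\sigma_r/10$. The last two displays therefore give
$$u_{t+1}^K\le(1-\eta\sigma_r/10)\,u_t^K\qquad(t\ge2T_0).\tag{23}$$

First take $K=10C_3$. Since $u_{2T_0}^K\le1$, (23) gives $u_T^K\le e^{-C_0\Lambda/10}\le\alpha^7$ for $C_0\ge70$. Proposition 14(3) gives $\psi(f_T)\ge f_T^{3/2}\gtrsim\alpha^6$, and $\alpha\ll1$. Hence $u_T^{20C_3}\le0$.

Now take $K=20C_3$. By (23), $\|g_t\|_F^2\le K\psi(f_t)$ for all $t\ge T$. Then (4) gives
$$f_{t+1}\ge\big(1-2K\eta(\mu+\sqrt{f_t})\big)f_t>0.$$
Put $z_t=f_t^{-1/2}$. Since $(1-x)^{-1/2}\le1+x$ on $[0,\frac12]$,
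$$z_{t+1}\le(1+2K\eta\mu)z_t+2K\eta,\qquad z_T\lesssim\alpha^{-2}.$$

If $\mu=0$, then $z_t\lesssim\alpha^{-2}+\eta t$. This proves Theorem 6.

If $\mu=\alpha^2$, then
$$z_t+\alpha^{-2}\le(1+2K\eta\alpha^2)^{t-T}(z_T+\alpha^{-2}).$$
Hence $f_t\gtrsim\alpha^4e^{-4K\eta\alpha^2t}$, which completes the proof of Theorem 4. ∎

## E Technical Lemmas

**Proof of Lemma 7.** Let $B,B'\in\mathcal S$ have rank at most $8k$. Split each into at most eight mutually orthogonal pieces. In the symmetric case, use the eigendecomposition to get pieces of rank at most $k$. In the asymmetric case, use the SVD to get pieces whose off-diagonal blocks have rank at most $k$.

For two pieces, RIP and polarization give $|\langle\mathcal EB_i,B_j'\rangle|\le\delta\|B_i\|_F\|B_j'\|_F$. Summing gives $|\langle\mathcal EB,B'\rangle|\le8\delta\|B\|_F\|B'\|_F$, which contains the first claim.

For the second claim, take any $D'$ of the shape of $D$ and write
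$$\langle(\mathcal EB)D,D'\rangle=\tfrac1{2\nu}\big\langle\mathcal EB,\ \mathcal P(D'D^\top+DD'^\top)\big\rangle.$$
The last matrix has rank at most $8k$ and Frobenius norm at most $4\|D\|\|D'\|_F$. ∎

**Proof of Lemma 8.** The singular values of an $n'\times k$ standard Gaussian matrix, $n'\ge k$, lie within $\sqrt k+u$ of $\sqrt{n'}$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). Take $u=0.04\sqrt n$ and recall that $r<k\le n/8$.

With $n'=n$, the singular values of $\widetilde F$ and $\widetilde G$ lie in $[0.6,1.4]$. The same holds for $Z_0/\alpha$ in the symmetric case. This gives $\|Z_0\|\le2\alpha$. It also gives part (2), because $\frac12(0.6^2-1.4^2/9)>\frac1{16}$. With $n'=n-r$ we get part (3), because $\sqrt{7/8}-\sqrt{1/8}-0.04>\frac12$.

The matrix $U$ is deterministic, so $X_0$ has i.i.d. centered Gaussian entries of variance at least $\alpha^2/(4n)$. An $r\times k$ standard Gaussian matrix $\Omega$ satisfies
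$$\mathbb P\Big(\sigma_r(\Omega)\le\frac{\upsilon(k-r+1)}{e\sqrt k}\Big)\le\upsilon^{k-r+1}.$$
For $r\ge2$, this follows from Proposition A.3 of Halko, Martinsson and Tropp (2011). For $r=1$, it follows from the Chernoff bound $\mathbb P(\chi_k^2\le xk)\le(ex)^{k/2}$. Since $2e<6$, we obtain $\sigma_r(X_0)\ge\ell_0$. ∎
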